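# The Optimal Randomized Competitive Ratio of Online Facility Leasing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Facility Leasing, $n$ demands appear over time in a metric space and are served by facilities that can be rented for $K$ different durations. The best published competitive ratios in terms of $K$ and $n$ are $O(K\log n)$ for arbitrary prices and, with randomization, $O(K\log n/\log\log n)$ for uniform prices. We remove the factor $K$. For arbitrary prices that are fixed over time, we give a randomized algorithm whose competitive ratio against an oblivious adversary is $O(\log n/\log\log n)$. More precisely, in a known metric of aspect ratio $\Delta$ the ratio is $O(\log\min\{K,\log n\}+\log\nu/\log\log\nu)$, where $\nu=\min\{n,\Delta\}$. This is optimal up to a constant factor for every choice of $n$, $K$ and $\Delta$. We first design a fractional algorithm with this ratio, and then show that fractional leases can be rounded online with a constant expected loss.

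**Keywords.** Leasing, Facility Location, Parking Permit, Online Algorithms, Randomized Rounding

## 1 Introduction

A company that rents its infrastructure has to decide both where to rent and for how long. When future demand is unknown, each of these decisions is well understood on its own. Choosing the place is online Facility Location, introduced by Meyerson [14], whose competitive ratio is $\Theta(\log n/\log\log n)$ by the work of Fotakis [7]. Choosing the duration is Parking Permit, also due to Meyerson [15], whose ratio is $\Theta(K)$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones. Coester and Turoczy [6] recently sharpened the last two bounds to $K$ and $\ln K+\ln\ln K+O(1)$.

Facility Leasing asks for both decisions at once. Anthony and Gupta [3] studied its offline version. Nagarajan and Williamson [16] gave a deterministic online algorithm with ratio $O(K\log n)$. Koutris [11, Theorem 7.2.6] used randomization to obtain $O(K\log n/\log\log n)$ when prices do not depend on the site. He asked whether the gap between this product and the additive lower bound inherited from the two special cases can be narrowed. Later, Kling, Meyer auf der Heide and Pietrzyk [10] obtained $O(l_{\max}\log l_{\max})$, where $l_{\max}$ is the longest duration and the demands of a day are revealed together. General covering techniques reduce the dependence on $K$ to a logarithm, but they lead to a product of two logarithms (see Abshoff et al. [1]).

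We close the gap for randomized algorithms against an oblivious adversary. Our results hold in every metric, and the price of a lease may depend arbitrarily on its site and type.

- We give a randomized algorithm with competitive ratio
$$O\!\left(\log\min\{K,\log n\}+\frac{\log\nu}{\log\log\nu}\right),\qquad \nu=\min\{n,\Delta\}.$$
It does not need to know $n$ (Theorem 5.1.2). The ratio is $O(\log n/\log\log n)$ for every $K$, and $O(\log K)$ when $\Delta$ is bounded.
- The bound is optimal up to a constant factor for all $n$, $K$ and $\Delta$ (Theorem 5.2.2). The matching lower bounds come from the constructions of [7, 15].
- We round fractional leasing solutions online with a constant expected loss (Theorem 4.4.3).

Randomization is necessary here. The deterministic $\Omega(K)$ lower bound in [11, Theorem 5.2.2] uses only $3^K$ days, so no deterministic algorithm is $o(\log n)$-competitive for all $K$.

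Several ingredients come from earlier work. In our fractional algorithm, a demand invests an amount proportional to its service cost, as in [14]. Distances are grouped into widely spaced scales, as in [7, 11], and weights grow multiplicatively, as in [2, 15]. Running a separate Parking Permit algorithm at each scale would cost a factor $\log K$ per scale. We instead pass weight between scales, in the spirit of the weight sharing of Herbster and Warmuth [9], so that the right lease type is learned only once.

The closest work on rounding is by Lattanzi, Panigrahi and Svensson [12]. For facilities that never expire, they lose a constant factor with uniform costs and a factor $O(\log\log\Delta)$ with general costs. Buchbinder, Levin and Yang [4] round dynamic fractional solutions and lose a factor $O(\log\Delta)$ in the number of changes. Our rounding orders leases by price, as in [15]. It raises the probability of buying a cheap lease when the expensive ones were not bought, as Coester, Tudose and Turoczy [5] do for laminar set cover. The main new step is a counting lemma that handles expirations and all distance scales together.

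Section 2 defines the problem. Section 3 presents the fractional algorithm and Section 4 the rounding. Section 5 combines them and gives the lower bound. We have not tried to optimize constants, and the best leading constant remains open.

## 2 The Framework

In this section we fix the notation and make two simplifications, each of which costs a constant factor.

### 2.1 Definition

We are given a metric space $(\mathcal M,d)$, a finite set $F\subseteq\mathcal M$ of sites, and $K$ lease types. A lease of type $k$ at site $i$ has price $c_i^k>0$. If it is bought on day $t$, it is valid on days $t,\dots,t+l(k)-1$. We do not assume that leases are nested. Finiteness of $F$ only ensures that minima are attained, so the uniform model in which every point is a site is also covered.

Demands arrive one at a time, in order of their days. When a demand arrives, the algorithm may buy leases. It must then assign the demand to a site with a valid lease and pay the distance between them. The algorithm is $\alpha$-competitive if, on every demand sequence fixed in advance, its expected cost is at most $\alpha\cdot\mathrm{OPT}$. We write $\mathrm{OPT}=C^*+A^*$, where $C^*$ and $A^*$ are the leasing cost and the assignment cost of an optimal solution.

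The closed ball with center $z$ and radius $r$ is $B(z,r)$. The aspect ratio is $\Delta=d_{\max}/d_{\min}$, where $d_{\max}$ and $d_{\min}$ are the supremum and infimum of the non-zero distances. For a single point we set $d_{\max}=d_{\min}=1$. If the aspect ratio is unbounded or unknown, we take $\Delta=\infty$. Logarithms are in base 2. Inside asymptotic notation, every logarithm is taken to be at least 1.

### 2.2 Two Simplifications

We round every price up to a power of two. This at most doubles $C^*$, and from now on all prices are powers of two.

Next, for $N\in\{1,2,\dots,\infty\}$, let
$$\kappa=\min\{K,\lfloor\log N\rfloor+2\},\qquad \nu=\min\{N,\Delta\},\qquad g(N)=\log\kappa+\min_{m\ge2}\,(m+\log_m\nu).$$
The function $g$ is non-decreasing. Taking $m=\max\{2,\sqrt{\log\nu}\}$ shows that $g(N)=O(\log\kappa+\log\nu/\log\log\nu)$.

**Lemma 2.2.1 (Known Horizon).** *Suppose that for every $N$ with $g(N)<\infty$ there is an $O(g(N))$-competitive algorithm for inputs with at most $N$ demands. Then there is an $O(g(n))$-competitive algorithm that does not know $n$.*

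*Proof.* Phase $\ell$ consists of the demands whose index $u$ satisfies $2^{\ell-1}<g(u)\le2^\ell$. We serve it with a fresh copy of the algorithm, taking for $N$ the largest integer $u$ with this property. If there are infinitely many such integers, then $\Delta<\infty$ and $g$ is eventually constant, and we take $N=\infty$.

The optimum of a phase is at most $\mathrm{OPT}$, so phase $\ell$ costs $O(2^\ell)\cdot\mathrm{OPT}$ in expectation. The last phase has $2^\ell<2g(n)$, and summing proves the lemma. □

We therefore fix a bound $N\ge n$, the corresponding finite values $\kappa$ and $\nu$, and a parameter $m\ge2$.

## 3 A Fractional Online Algorithm

In this section we build a fractional solution deterministically. Each demand $j$ receives a charge $\delta_j$, which bounds both its service cost and the money invested on its arrival. We then compare the sum of the charges with $\mathrm{OPT}$.

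### 3.1 Description of the Algorithm

The algorithm keeps a set of *shares*. A share $e$ is a lease of price $c_e$ together with a weight $x_e>0$, an integer *scale* and a *label*. It is located at the site of its lease and is *active* while the lease is valid.

When demand $j$ arrives, let $\beta_j=\min_{i,k}\,(c_i^k+d(i,j))$ be the cost of serving it from scratch. Let $R_j$ be the smallest radius for which the active shares in $B(j,R_j)$ weigh at least 1, with $R_j=\infty$ if there is none. Set
$$\delta_j=\min\{\beta_j,R_j\},\qquad w_j=\delta_j/2 .$$
If $\delta_j=0$, no share changes. In the rest of this section we consider demands with $\delta_j>0$.

**Scales.** Let $s$ be the integer with $10m^s\le\delta_j<10m^{s+1}$. If $\Delta=\infty$, the scale of $j$ is $s_j=s$. Otherwise $s_j$ is the integer closest to $s$ in $[s_{\rm lo},s_{\rm hi}]$. Here $s_{\rm lo}$ is the largest integer with $9m^{s_{\rm lo}}<d_{\min}$, and $s_{\rm hi}$ is the smallest integer with $m^{s_{\rm hi}}\ge d_{\max}$. Note that $s_{\rm hi}-s_{\rm lo}\le2+\log_m(9\Delta)$.

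**Lemma 3.1.1.** *When $j$ arrives, the following hold.*

*(a) The active shares in $B(j,9m^{s_j})$ weigh less than 1.*

*(b) Every lease at a site in $B(j,3m^{s_j})$ has price at least $w_j$.*

*(c) Every point $z\notin B(j,m^{s_j})$ satisfies $\delta_j<10m\cdot d(j,z)$.*

*Proof.* Either $10m^{s_j}\le\delta_j$, or $s_j=s_{\rm lo}$ and $B(j,9m^{s_j})$ is a single point. In both cases, the points of the ball in (a) are within $0.9\delta_j<R_j$ of $j$, which proves (a). Likewise, the points of the ball in (b) are within $0.3\delta_j$ of $j$, so a lease there costs at least $\beta_j-0.3\delta_j\ge w_j$. For (c), either $\delta_j<10m^{s_j+1}$, or $s_j=s_{\rm hi}$ and no such $z$ exists. □

**Menus.** The *menu* of $j$ consists of at most $\kappa$ leases with distinct labels. They start on the current day, at sites in $B(j,m^{s_j})$.

- If $\kappa=K$, the label of a lease is its type. For each type, the menu contains a cheapest lease of that type in the ball, provided the ball contains a site.
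- If $\kappa<K$, the label of a lease is its price. For each price in $[w_j,2Nw_j]$ that is offered in the ball, the menu contains a longest lease of that price in the ball. There are at most $\lfloor\log N\rfloor+2$ such prices.

In both cases, using Lemma 3.1.1(b) in the second, we have the following *menu property*. If $o\in B(j,m^{s_j})$ is a site and $\delta_j\ge c_o^k/N$, then the menu contains a lease with the same label as a type-$k$ lease at $o$, with price at most $c_o^k$ and duration at least $l(k)$.

> **Algorithm 1: FRACTIONAL**
>
> On a demand $j$ with $\delta_j>0$, let $s=s_j$ and $w=w_j$. For every label $\lambda$, compute
> $$a_\lambda=\sum_{u>s}3^{s-u}\cdot\big(\text{weight of the active shares of label }\lambda\text{ and scale }u\text{ in }B(j,3m^u)\big).$$
>
> 1. For every active share $e$ of scale at most $s$ in $B(j,3m^s)$, multiply $x_e$ by $1+w/c_e$.
> 2. For every lease on the menu, with label $\lambda$ and price $c$, create a share of this lease with label $\lambda$, scale $s$ and weight $\frac wc\left(\frac1\kappa+a_\lambda\right)$.

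Thus shares of finer scales grow where they are, while shares of coarser scales attract new weight of their own label to the neighborhood of $j$.

### 3.2 Analysis

We first show that the weight of a single scale cannot pile up.

**Lemma 3.2.1.** *At all times, for every point $z$ and integer $u$, the active shares of scale $u$ in $B(z,3m^u)$ weigh at most 6. Moreover, $\sum_ec_ex_e\le\frac52\sum_j\delta_j$, where the first sum is over all shares ever created.*

*Proof.* Suppose that the first claim holds just before an update. Then $\sum_\lambda a_\lambda\le6\sum_{i\ge1}3^{-i}=3$ in this update. The new shares therefore cost at most $4w$ in total, and by Lemma 3.1.1(b) they weigh at most 4. By Lemma 3.1.1(a) and (b), Step 1 costs less than $w$ and at most doubles each weight. The update thus costs at most $5w=\frac52\delta_j$, so the second claim follows from the first.

We prove the first claim by induction over time. Let $E$ be the set of currently active shares of scale $u$ in $B(z,3m^u)$, and assume that it is not empty. Consider the last update that created or increased a member of $E$, say for demand $j$. Then $s_j\ge u$, and this member lies within $3m^{s_j}$ of $j$. Hence $E$ lies in $B(j,9m^{s_j})$.

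The members of $E$ that existed before this update were active at that time, so they weighed less than 1 by Lemma 3.1.1(a). After the update, $E$ weighs at most $2+4$, and its weight has not changed since. □

**Lemma 3.2.2.** *Consider a lease of the optimal solution, with site $o$, type $k$ and price $c$. Let $D$ be the set of demands assigned to it, and let $h=2+\log_m(9\nu)$. Then*
$$\sum_{j\in D}\delta_j\le10m\sum_{j\in D}d(j,o)+c+2c\log(10\kappa\,3^h).$$

*Proof.* By Lemma 3.1.1(c), the demands with $d(j,o)>m^{s_j}$ contribute at most the first term. The demands with $\delta_j<c/N$ contribute at most $c$. Call the remaining demands of $D$ with $\delta_j>0$ *inner*, and assume that there is at least one.

By Lemma 3.1.1(b), an inner demand has $w_j\le c$, so $c/N\le\delta_j\le2c$. Let $s^-$ and $s^+$ be the smallest and largest scales of inner demands. Then $s^+-s^-\le1+\log_m(2N)$. If $\Delta<\infty$, we also have $s^+-s^-\le s_{\rm hi}-s_{\rm lo}$. Hence $s^+-s^-\le h$.

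Let $\lambda$ be the label of the optimal lease. By the menu property, every inner demand creates a share of label $\lambda$. We call these shares *good*. A good share has price at most $c$ and stays active for as long as the optimal lease is valid. A good share of scale $u$ lies within $2m^u$ of $o$. Let $X_u$ be the total weight of the good shares of scale $u$, and define
$$\Phi=\frac{3^{-s^+}}\kappa+\sum_{u=s^-}^{s^+}3^{-u}X_u .$$
This potential never decreases.

Consider an inner demand $j$ of scale $s$. A good share of scale $u$ lies within $m^s+2m^u\le3m^{\max\{s,u\}}$ of $j$. Therefore Step 1 multiplies every $X_u$ with $u\le s$ by at least $1+w_j/c$, and $a_\lambda\ge\sum_{u>s}3^{s-u}X_u$. Together, the two steps increase $\Phi$ by at least
$$\frac{w_j}c\left(\sum_{u\le s}3^{-u}X_u+\frac{3^{-s}}\kappa+\sum_{u>s}3^{-u}X_u\right)\ge\frac{w_j}c\,\Phi .$$
Since $w_j\le c$, the potential is multiplied by at least $1+w_j/c\ge2^{w_j/c}$.

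Initially $\Phi=3^{-s^+}/\kappa$. Just after the last inner demand, all good shares are active, so Lemma 3.2.1 with $z=o$ gives $X_u\le6$ for every $u$. At that moment $\Phi\le10\cdot3^{-s^-}$. Consequently, $\sum_{j\text{ inner}}w_j\le c\log(10\kappa\,3^h)$, and the lemma follows from $\delta_j=2w_j$. □

Summing over the leases of the optimal solution gives the result of this section.

**Theorem 3.2.3.** *The charges of FRACTIONAL satisfy*
$$\sum_j\delta_j\le10m\cdot A^*+O(1+\log\kappa+\log_m\nu)\cdot C^*.$$

## 4 Online Rounding

We now turn fractional leases into real ones. Nothing in this section depends on how the fractional solution was produced.

### 4.1 Description of the Model

A *piece* $p$ has a location, a weight $y_p>0$, and a price $c_p$ that is a power of two. The input is a finite sequence of *steps*, fixed in advance and revealed online. Each step is of one of three kinds:

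- the insertion of a new piece;
- the expiration of a piece;
- a *request* $(j,r)$, with the promise that the live pieces in $B(j,r)$ weigh at least 1.

A piece is *live at step $t$* if it was inserted, and has not expired, in steps $1,\dots,t$. The algorithm knows the order in which the live pieces will expire. It may buy a live piece $p$ for $c_p$, after which $p$ is *open* until it expires. It must answer each request with an open piece, which should be close to $j$. The fractional cost is $V=\sum_pc_py_p$.

Insertions and expirations are called *changes*. A change has the location, weight and price of its piece. For a set $S$ of points, $Y_t^c(S)$ denotes the weight of the pieces of price exactly $c$ in $S$ that are live at step $t$. A ball $B$ is *$c$-crowded* at step $t$ if $Y_t^c(B)>1$.

### 4.2 Counting Changes

Whenever the weight around a piece changes substantially, the rounding runs a new risk of having to buy that piece. We show that this happens rarely on average, as long as the neighborhood of the piece is not crowded.

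**Definition 4.2.1.** *Let $0<\sigma\le1$. A $\sigma$-box consists of a piece $p$, a window of steps $(t_1,t_2]$ and a radius $r\ge0$, such that $p$ is live throughout $[t_1,t_2]$ and:*

*(i) the ball $B(p,6r)$ is not $c_p$-crowded at step $t_1$;*

*(ii) the changes of price at least $c_p$ that occur in $B(p,r)$ during the window weigh at least $\sigma$.*

*The value of the box is $c_py_p$.*

**Lemma 4.2.2.** *Consider a family of $\sigma$-boxes in which boxes of the same piece have disjoint windows. Its total value is at most $20V/\sigma$.*

*Proof.* Fix a price $c$ and consider only the boxes whose piece has this price. A box $(p,(t_1,t_2],r)$ draws $\theta$ uniformly from $[r,2r]$. It scans, in time order, the changes of price at least $c$ that occur in $B(p,\theta)$ during its window. It *marks* them until the marked weight is at least $\sigma$, which eventually happens by (ii).

Fix a change $f$ at step $t$. We claim that
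$$\sum_{\text{boxes}}y_p\cdot\Pr[\text{the box marks }f]\le5.\tag{4.1}$$
Only boxes with $t\in(t_1,t_2]$ and $d(p,f)\le2r$ can contribute. Call them *candidates*. Their pieces are distinct and live at step $t-1$.

Let $\eta$ be the smallest radius with $Y^c_{t-1}(B(f,\eta))>2$, and let $\eta=\infty$ if there is none. The pieces of the candidates with $2r<\eta$ are at distance less than $\eta$ from $f$. They therefore contribute at most 2 to (4.1). If $\eta=\infty$, the claim is proved.

Assume that $\eta<\infty$. If a box marks $f$, the changes it marked earlier weigh less than $\sigma$. By (i), $Y^c_{t-1}(B(p,\theta))<1+\sigma\le2$, so $B(p,\theta)$ does not contain $B(f,\eta)$. Hence
$$d(p,f)\le\theta<d(p,f)+\eta .$$
This is impossible if $\eta=0$. If $\eta>0$ and $r>0$, it has probability at most $\eta/r$.

For $\eta>0$ and $u=0,1,\dots$, let group $u$ consist of the candidates with $2^u\eta\le2r<2^{u+1}\eta$. In a non-empty group, choose the box $(p,(t_1,t_2],r)$ with the largest $t_1$. Every window in the group contains $t$ and starts no later than this one, so every piece of the group is live at step $t_1$. All these pieces lie within $2r+4r$ of $p$. By (i), they weigh at most 1. Each box of the group marks $f$ with probability at most $\min\{1,2^{1-u}\}$. All groups together therefore contribute at most 3, which proves (4.1).

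Every box marks weight at least $\sigma$, and every piece causes at most two changes. Multiplying (4.1) by the weight of $f$ and summing over $f$, we get
$$\sigma\sum_{\text{boxes of price }c}y_p\le10\sum_{q:\,c_q\ge c}y_q .$$
Finally, multiply by $c$ and sum over all powers of two. The powers of two up to $c_q$ add up to $2c_q$, so the right-hand side becomes $20V$. □

### 4.3 A Deterministic Approach to Crowded Balls

In a crowded ball, the pieces of a single price can pay for a purchase. The following procedure buys at a place where these pieces are locally densest. Similar choices of locally small balls appear in [12, 13].

> **Algorithm 2: CROWD$(z,R,c)$**, called when $B(z,R)$ is $c$-crowded at the current step $t$
>
> 1. If an open piece lies within $150R$ of $z$, return it.
> 2. For every live piece $q$ of price $c$, let $\rho(q)$ be the smallest radius with $Y_t^c(B(q,\rho(q)))\ge\frac12$. Choose the piece $q$ that minimizes $d(z,q)+2\rho(q)$.
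> 3. The *core* is the set of live pieces of price $c$ in $B(q,\rho(q))$. Buy and return the piece of the core that expires last.

**Lemma 4.3.1.** *For any sequence of calls, at most one per request, CROWD spends at most $82V$. Each call returns a piece within $150R$ of $z$.*

*Proof.* Consider a call that buys a piece. Every live piece $q'$ of price $c$ in $B(z,R)$ has $\rho(q')\le2R$. The minimum in Step 2 is therefore at most $5R$, and the core lies within $5R$ of $z$. This proves the distance bound. By the choice of $q$, every piece $p$ of the core also satisfies
$$\rho(p)\ge\rho(q)-d(p,q)/2\ge\rho(q)/2.\tag{4.2}$$

Now fix a piece $p$ of price $c$, and two consecutive steps $t_1<t_2$ at which it belongs to a core. Let $\rho_1$ be the radius of the first core, and let $(z,R,c)$ be the second call. The piece bought at step $t_1$ does not expire before $p$, so it is open at step $t_2$. It lies within $2\rho_1$ of $p$, and hence within $2\rho_1+5R$ of $z$. Since the second call passed Step 1, we have $\rho_1>72R$.

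By (4.2), $Y^c_{t_1}(B(p,36R))<\frac12$. On the other hand, $B(p,6R)$ contains $B(z,R)$, so $Y^c_{t_2}(B(p,6R))>1$. Thus $(p,(t_1,t_2],6R)$ is a $\frac12$-box.

Every appearance of a piece in a core, except the first, gives such a box, and boxes of the same piece have disjoint windows. By Lemma 4.2.2, the sum of $c_py_p$ over all appearances is at most $V+40V$. Each core weighs at least $\frac12$, so the purchases cost at most twice this amount. □

### 4.4 A Randomized Algorithm

It remains to handle requests whose weight is spread over many prices. Order the pieces by decreasing price, breaking ties by insertion time. We write $p\preceq q$ if $p=q$ or $p$ comes before $q$. For every *stage* $i=0,1,2,\dots$, let $\mu_i=1-2^{-i}$.

For a set $W$ of pieces, let $y(W)$ be its weight. A pair $(q,i)$ is *eligible in $W$* if $q\in W$ and $y(\{p\in W:p\preceq q\})>\mu_i$. We use two simple facts.

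- **(E1)** The pieces $q$ for which $(q,i)$ is eligible in $W$ weigh at least $y(W)-\mu_i$, because the other pieces form a prefix of weight at most $\mu_i$.
- **(E2)** A pair that is eligible in $W$ is eligible in every superset of $W$.

Each pair $(q,i)$ is declared *lucky*, independently, with probability $1-\exp(-8\cdot2^iy_q)$. This coin is tossed when it is first needed and is then remembered.

For a piece $q$ that is live at step $t$, let $R_t(q,i)$ be the smallest radius $R$ for which the live pieces $p\preceq q$ in $B(q,R)$ weigh more than $\mu_i$. We set $R_t(q,i)=\infty$ if there is no such radius. When it is finite, $W_t(q,i)$ denotes this set of pieces. If $(q,i)$ is eligible in a set of live pieces, then $R_t(q,i)$ is at most the diameter of that set.

> **Algorithm 3: ROUND**
>
> On a request $(j,r)$ at step $t$, choose a lucky pair of smallest stage among those eligible in the set of live pieces in $B(j,r)$. Make it the current pair $(q,i)$. Then repeat the following, with $R=R_t(q,i)$.
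>
> 1. If $B(q,6R)$ is $c_q$-crowded, return CROWD$(q,6R,c_q)$.
> 2. Otherwise, if a lucky pair of stage less than $i$ is eligible in $W_t(q,i)$, make it the current pair.
> 3. Otherwise, buy $q$ unless it is already open, and return it.

**Analysis.** We bound first the distance and then the cost of the purchases.

**Lemma 4.4.1.** *ROUND answers a request $(j,r)$ with probability 1, and the expected distance from $j$ to the answer is at most $2000r$.*

*Proof.* Let $i_0$ be the stage of the first current pair. By (E1), the pieces of $B(j,r)$ that are eligible at stage $i$ weigh at least $2^{-i}$. So stage $i$ has no eligible lucky pair with probability at most $e^{-8}$. The stages are independent, and hence $\Pr[i_0\ge i]\le e^{-8i}$.

Initially $d(j,q)\le r$ and $R\le2r$. Each execution of Step 2 lowers the stage, moves the current piece by at most $R$, and at most doubles $R$. At the end, both $d(j,q)$ and $R$ are therefore at most $2^{i_0+1}r$. By Lemma 4.3.1, the answer lies within $900R$ of $q$. Its expected distance from $j$ is at most $1802r\sum_{i\ge0}(2e^{-8})^i\le2000r$. □

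**Lemma 4.4.2.** *The expected cost of the purchases in Step 3 of ROUND is at most $710V$.*

*Proof.* Fix a pair $(q,i)$. Write $R_t=R_t(q,i)$, $W_t=W_t(q,i)$ and $\sigma=2^{-i-1}$. Call a request step $t$ *critical* if $q$ is live, $R_t<\infty$, and $B(q,6R_t)$ is not $c_q$-crowded. The critical steps do not depend on the coins. Call a critical step *bad* if no lucky pair of stage less than $i$ is eligible in $W_t$. The pair $(q,i)$ causes at most one purchase, and only if it is lucky and some critical step is bad. These two events depend on different coins.

*Epochs.* Consider a run $t_1<\dots<t_k$ of consecutive critical steps, and let $R^*$ be the smallest of the radii $R_{t_1},\dots,R_{t_k}$. The run is *quiet* if the changes of price at least $c_q$ that occur in $B(q,R^*)$ during $(t_1,t_k]$ weigh less than $\sigma$. Split the critical steps greedily into quiet runs, called *epochs*: a new epoch starts at the first critical step whose addition would make the current run not quiet.

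Every epoch except the last gives a $\sigma$-box of $q$. Indeed, let $t_1$ be its first step and let $t'$ be the first step of the next epoch. Let $r$ be the smallest $R_t$ over the critical steps in $[t_1,t']$. Then $(q,(t_1,t'],r)$ satisfies (ii) by the greedy rule. It satisfies (i) because $t_1$ is critical and $r\le R_{t_1}$. The windows of these boxes are disjoint.

Let $T(q,i)$ be the number of epochs. Applying Lemma 4.2.2 to the boxes of all pieces at stage $i$, we obtain
$$\sum_qc_qy_q\,T(q,i)\le V+40\cdot2^iV.\tag{4.3}$$

*The risk in one epoch.* Consider an epoch $t_1<\dots<t_k$, and let $t^*$ be one of its steps with $R_{t^*}=R^*$. Let $W^*$ consist of the pieces of $W_{t^*}$ that are live throughout $[t_1,t_k]$. Every other piece of $W_{t^*}$ causes a change of price at least $c_q$ in $B(q,R^*)$ during $(t_1,t_k]$. Since the epoch is quiet, $y(W^*)>\mu_i-\sigma$. Moreover, $W^*\subseteq W_t$ for every step $t$ of the epoch, because $R^*\le R_t$.

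By (E2), if any step of the epoch is bad, then no lucky pair of stage less than $i$ is eligible in the fixed set $W^*$. By (E1), for each $i'<i$ the pieces eligible in $W^*$ at stage $i'$ weigh at least
$$\mu_i-\sigma-\mu_{i'}=2^{-i'}-\tfrac32\,2^{-i}\ge\tfrac14\,2^{-i'} .$$
The probability that none of them is lucky at stage $i'$ is at most $e^{-2}$. Hence the epoch contains a bad step with probability at most $e^{-2i}$.

*Summing up.* The pair $(q,i)$ causes a purchase with probability at most $8\cdot2^iy_q\cdot T(q,i)\,e^{-2i}$. By (4.3), the expected cost is at most
$$\sum_{i\ge0}8\cdot2^ie^{-2i}\,(1+40\cdot2^i)\,V=\left(\frac8{1-2e^{-2}}+\frac{320}{1-4e^{-2}}\right)V\le710V.\qquad\square$$

Lemmas 4.3.1, 4.4.1 and 4.4.2 together give the rounding theorem.

**Theorem 4.4.3.** *On every input fixed in advance, ROUND spends at most $800V$ in expectation. It answers each request $(j,r)$ with an open piece at expected distance at most $2000r$ from $j$.*

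The theorem applies to any online solution of the standard linear relaxation whose lease variables only increase and are independent of our coins. As in the usual filtering argument [17], one turns each increase into a piece of twice that weight. Each demand then requests twice its fractional assignment cost as its radius.

## 5 Randomized Facility Leasing

We now combine the two algorithms and show that the resulting ratio is optimal.

### 5.1 The Upper Bound

Whenever FRACTIONAL creates a share or increases its weight, we insert a piece whose weight is the amount added. The piece has the site and price of the share. It expires when the lease of the share ends, with ties broken by insertion time. To buy a piece, we lease its site with the type of its share, starting on the current day. This lease is valid for at least as long as the piece is live.

> **Algorithm 4: LEASE**
>
> When demand $j$ arrives, remove the expired pieces and compute $\beta_j$ and $R_j$.
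>
> 1. If $R_j\le\beta_j$, pass the request $(j,R_j)$ to ROUND and assign $j$ to the site of the answer. Otherwise, buy a lease that attains $\beta_j$ and assign $j$ to it.
> 2. Run FRACTIONAL on $j$ and insert the resulting pieces.

**Lemma 5.1.1.** *For every $m\ge2$ and every input with at most $N$ demands, the expected cost of LEASE is*
$$O(m)\cdot A^*+O(1+\log\kappa+\log_m\nu)\cdot C^*.$$

*Proof.* FRACTIONAL is deterministic and never looks at the leases actually bought. The input of ROUND is therefore determined by the demand sequence, and Theorem 4.4.3 applies.

A demand that is passed to ROUND has expected assignment cost at most $2000R_j=2000\delta_j$. Any other demand is served for $\beta_j=\delta_j$. By Lemma 3.2.1, $V\le\frac52\sum_j\delta_j$, so ROUND spends at most $2000\sum_j\delta_j$ on leases in expectation. The total is at most $4000\sum_j\delta_j$, and Theorem 3.2.3 completes the proof. □

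With the value of $m$ that attains the minimum in $g(N)$, LEASE is $O(g(N))$-competitive. Lemma 2.2.1 now gives our main result.

**Theorem 5.1.2.** *Online metric Facility Leasing, with arbitrary prices $c_i^k$ and durations $l(k)$, has a randomized algorithm whose competitive ratio against an oblivious adversary is*
$$O\!\left(\log\min\{K,\log n\}+\frac{\log\min\{n,\Delta\}}{\log\log\min\{n,\Delta\}}\right).$$
*The algorithm does not need to know $n$. In particular, its ratio is $O(\log n/\log\log n)$ in every metric and for every $K$.*

### 5.2 A Lower Bound

Both terms are needed, because of known lower bounds for the two special cases. For the first term we use Meyerson's theorem [15, Theorem 4.6]: every randomized algorithm for Parking Permit with $K$ types has ratio $\Omega(\log K)$. Its instances have at most $(2K)^K$ driving days (see [8, Section 4]). For the second term we recall the construction of Fotakis [7], in order to keep track of its aspect ratio.

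**Lemma 5.2.1** ([7])**.** *For every integer $h\ge2$, no randomized algorithm has ratio below $h/6$ on all instances with one lease type and $n,\Delta\le2h^h$.*

*Proof.* Take a complete binary tree of height $h$ in which the edges between depths $i-1$ and $i$ have length $h^{-i}$. Every node is a site of price 1, and a lease outlasts the input. Choose a uniformly random path $v_0,\dots,v_h$ from the root to a leaf. In phase $i=1,\dots,h$, bring $h^i$ demands at $v_i$. Then $n,\Delta\le2h^h$, and a single lease at $v_h$ gives $\mathrm{OPT}\le1+h\cdot\frac2h=3$.

If no site in the subtree of $v_i$ is leased by the end of phase $i$, this phase has assignment cost at least 1. A site leased in phase $i_0$ lies in the subtree of $v_i$, for $i\ge i_0$, with conditional probability at most $2^{i_0-i}$. Each lease therefore saves at most two phases in expectation. The expected cost is at least $h/2$, and so this also holds for some fixed path. □

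**Theorem 5.2.2.** *Consider the instances with at most $n$ demands, at most $K$ lease types and aspect ratio at most $\Delta$. The optimal randomized competitive ratio against an oblivious adversary on these instances is*
$$\Theta\!\left(\log\min\{K,\log n\}+\frac{\log\min\{n,\Delta\}}{\log\log\min\{n,\Delta\}}\right).$$

*Proof.* The upper bound is Theorem 5.1.2. For the lower bound it suffices to treat each term separately. Since every ratio is at least 1, we may assume that the term exceeds a large constant.

For the first term, use a single point and $K'=\min\{K,\lfloor\sqrt{\log n}\rfloor\}$ types. This is Parking Permit, and $(2K')^{K'}\le2^{(K')^2}\le n$. Meyerson's theorem gives the bound $\Omega(\log K')=\Omega(\log\min\{K,\log n\})$.

For the second term, apply Lemma 5.2.1 with the largest $h$ such that $2h^h\le\min\{n,\Delta\}$. □

## Bibliography

[1] Abshoff, S., Kling, P., Markarian, C., Meyer auf der Heide, F., and Pietrzyk, P. Towards the price of leasing online. *J. Comb. Optim. 32*, 4 (2016), 1197–1216.

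[2] Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. A general approach to online network optimization problems. *ACM Trans. Algorithms 2*, 4 (2006), 640–660.

[3] Anthony, B. M., and Gupta, A. Infrastructure leasing problems. In *IPCO* (2007), pp. 424–438.

[4] Buchbinder, N., Levin, R., and Yang, Y. Competitively consistent clustering. In *ICML* (2025). arXiv:2508.10800.

[5] Coester, C., Tudose, A., and Turoczy, A. Learning-augmented online minimization with dual predictions. In *ICML* (2026). arXiv:2606.05380.

[6] Coester, C., and Turoczy, A. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262 (2026).

[7] Fotakis, D. On the competitive ratio for online facility location. *Algorithmica 50*, 1 (2008), 1–57.

[8] Fotakis, D., and Koutris, P. Online sum-radii clustering. In *MFCS* (2012), pp. 395–406. Full version: arXiv:1109.5325.

[9] Herbster, M., and Warmuth, M. K. Tracking the best expert. *Machine Learning 32*, 2 (1998), 151–178.

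[10] Kling, P., Meyer auf der Heide, F., and Pietrzyk, P. An algorithm for online facility leasing. In *SIROCCO* (2012), pp. 61–72.

[11] Koutris, P. *Infrastructure Leasing Problems*. M.Sc. thesis, National & Kapodistrian University of Athens, 2010.

[12] Lattanzi, S., Panigrahi, D., and Svensson, O. Online rounding and learning augmented algorithms for facility location. In *ICLR* (2026).

[13] Mettu, R. R., and Plaxton, C. G. The online median problem. *SIAM J. Comput. 32*, 3 (2003), 816–832.

[14] Meyerson, A. Online facility location. In *FOCS* (2001), pp. 426–431.

[15] Meyerson, A. The parking permit problem. In *FOCS* (2005), pp. 274–284.

[16] Nagarajan, C., and Williamson, D. P. Offline and online facility leasing. *Discrete Optimization 10*, 4 (2013), 361–370.

[17] Shmoys, D. B., Tardos, É., and Aardal, K. Approximation algorithms for facility location problems. In *STOC* (1997), pp. 265–274.
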